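# A Short Proof of a Corrected Limit Theorem for Spatial Semi-Functional Partial Linear Regression with Missing Responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note gives a short proof of a corrected form of the theorem of Benchikh, Almanjahie, Fetitah and Attouch on the slope estimator in a spatial semi-functional partial linear model with responses missing at random. Their hypotheses, read uniformly in the functional argument, force the kernel smoother to be an orthogonal projection for large samples. One variance bound then shows that the estimator has the corrected Gaussian limit exactly when the underlying score satisfies the central limit theorem. The score does so under an additional moment condition, and a counterexample shows that some such condition is needed. The same variance bound also treats continuously distributed covariates, for kernels vanishing at 1, observation probabilities bounded below, and homogeneous small ball probabilities of exponent less than one.

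**Keywords:** missing at random data; functional data analysis; asymptotic normality; spatial data; kernel regression

**MSC:** 62G08; 62G20; 60F05

## 1. Introduction

Environmental and geographical records often attach a curve and several numerical covariates to each site, while some responses go unrecorded. A natural model for such data is
$$Y=X^T\beta+m(Z)+\epsilon ,$$
where $X\in\mathbb R^p$ and $Z$ is a functional variable. Estimating $\beta$ from kernel residuals goes back to Robinson [1] and Speckman [2]. Aneiros-Pérez and Vieu [3] introduced the functional version. Missing responses were treated by Wang, Linton and Härdle [4] for vector covariates and by Ling et al. [5] for functional ones. Benallou et al. [6] considered complete spatial data.

The closest work is that of Benchikh et al. [7], whose Theorem 1 asserts the asymptotic normality of the estimator of $\beta$ for incomplete spatial data. All our references are to the preprint; we have not compared it with the journal version. Its proof combines the kernel convergence rates of [8], a decomposition with three remainders, and a central limit theorem for mixing fields. It also has a gap: display (33) bounds the remainders after division by the sample size, whereas (32) requires division by its square root.

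We need no kernel convergence rates. The hypotheses of [7] leave only finitely many values for $Z$, up to distance zero. The estimator is therefore eventually the classical analysis of covariance estimator, and there is a single remainder. The only limit theorem we quote is Bolthausen's [9], applied to the score in the last step, as [7] also does with a theorem of this kind.

The printed statement needs two repairs, one to its covariance matrix and one to its moment assumption. We show that both are unavoidable. Since finiteness of the covariate is presumably unintended, we also give a version that allows certain continuous covariates.

Section 2 defines the estimator, and Section 3 lists the hypotheses. The results are stated in Section 4 and proved in Section 5.

## 2. The model and its estimator

Let $\Lambda_{\mathbf i}=(Y_{\mathbf i},X_{\mathbf i},Z_{\mathbf i},\delta_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be a strictly stationary field with
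$$Y_{\mathbf i}=X_{\mathbf i}^T\beta+m(Z_{\mathbf i})+\epsilon_{\mathbf i},\qquad \mathbb E(\epsilon_{\mathbf i}\mid X_{\mathbf i},Z_{\mathbf i})=0 .$$
The variable $Z$ ranges over a set $\mathcal E$ with a semi-metric $d$, which is symmetric, vanishes on the diagonal and satisfies the triangle inequality. The indicator $\delta$ equals 1 when $Y$ is observed, and
$$\mathbb P(\delta=1\mid Y,X,Z)=p(X,Z).$$
We observe a rectangle $\mathcal I_{\mathbf n}$ of $\hat{\mathbf n}$ sites, all of whose sides tend to infinity.

Let $J=\{\mathbf i\in\mathcal I_{\mathbf n}:\delta_{\mathbf i}=1\}$. Data vectors and matrices have their rows indexed by $J$. For a kernel $K$ and a bandwidth $h=h_{\mathbf n}\to0$, put
$$W_{\mathbf{ij}}=\frac{K(d(Z_{\mathbf i},Z_{\mathbf j})/h)}{\sum_{\mathbf l\in J}K(d(Z_{\mathbf i},Z_{\mathbf l})/h)},\qquad \tilde X=(I-W)X,\qquad \tilde Y=(I-W)Y .$$
The estimator of [7] is $\hat\beta_{\mathbf n}=(\tilde X^T\tilde X)^{-1}\tilde X^T\tilde Y$, defined arbitrarily when the matrix is singular.

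## 3. Notations and Hypotheses

Throughout, for finite sets $E,E'\subset\mathbb Z^N$, the strong mixing coefficient between $\sigma(\Lambda_{\mathbf i},\mathbf i\in E)$ and $\sigma(\Lambda_{\mathbf i},\mathbf i\in E')$ satisfies
$$\alpha(E,E')\le C\min(|E|,|E'|)\,\varphi(\operatorname{dist}(E,E')),\qquad \sum_{k\ge1}k^\gamma\varphi(k)<\infty, \tag{1}$$
with $\varphi$ nonincreasing and $\gamma>0$. The letters $c,C$ denote positive constants.

Write $B(z,r)$ for the closed ball, $\phi_z(r)=\mathbb P(Z\in B(z,r))$, and $p_1(z)=\mathbb P(\delta=1\mid Z=z)$. Let $m_X(z)=\mathbb E(\delta X\mid Z=z)/p_1(z)$, with value 0 where $p_1(z)=0$, and set
$$\theta_{\mathbf i}=X_{\mathbf i}-m_X(Z_{\mathbf i}),\qquad R_{\mathbf i}=\delta_{\mathbf i}\theta_{\mathbf i}\epsilon_{\mathbf i},\qquad \Sigma=\mathbb E(\delta\theta\theta^T),\qquad U_{\mathbf n}=\hat{\mathbf n}^{-1/2}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}R_{\mathbf i}.$$
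The model gives $\mathbb E(\delta\epsilon\mid X,Z)=0$. Hence
$$\mathbb E(\delta\theta\mid Z)=0,\qquad \mathbb E(\delta\epsilon\mid Z)=0,\qquad \mathbb E R_{\mathbf 0}=0. \tag{2}$$

We keep the labels of [7] and list only what we use. The estimator smooths at every design point, so we read the conditions as holding for all $z\in\mathcal E$, with constants independent of $z$ and of the sites.

**(H1)** For some $a>1$ and all $\mathbf i\ne\mathbf j$, $\ \mathbb P(Z_{\mathbf i},Z_{\mathbf j}\in B(z,h))\le C\phi_z(h)^{1+a}$.

**(H2)** $K\ge0$ vanishes outside $[0,1]$. On $[0,1]$ its derivative lies between two negative constants.

**(H3)** For some $\kappa>0$, $\ |m(z)-m(z')|+|m_X(z)-m_X(z')|\le C\,d(z,z')^\kappa$.

**(H5)** For each $t\in(0,1)$, $\ \phi_z(tr)/\phi_z(r)\to\iota_z(t)$ as $r\downarrow0$, uniformly in $z$.

**(H6)** $\Sigma$ is invertible.

**(H7)** $\mathbb E|\epsilon|^\rho+\mathbb E(\delta|\theta|^\rho)<\infty$ for some $\rho\ge3$.

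**(H10)** For some $\vartheta\in(N/\gamma,1)$ and all large $\mathbf n$, $\ \phi_z(h)\ge\hat{\mathbf n}^{-(1-\vartheta)/(2N+1)}$.

The bandwidth satisfies, as in [7],
$$\hat{\mathbf n}h^\kappa\phi_z(h)/\log\hat{\mathbf n}\to0 . \tag{3}$$

### Comments on the assumptions

*The covariance.* The notation section of [7] centres $X$ at $\mathbb E(\delta X\mid Z)$, without dividing by $p_1(Z)$. This cannot be right. Take independent sites, constant $Z$, and independent variables $X\sim\mathcal N(\mu,1)$, $\epsilon\sim\mathcal N(0,1)$, $\delta\sim\mathrm{Bernoulli}(1/2)$. The printed limiting variance is $2/(1+\mu^2/4)$, although the law of $\hat\beta_{\mathbf n}-\beta$ does not depend on $\mu$. Likewise, the matrix $\mathbf B$ below is the long-run covariance of the field to which [7] applies the central limit theorem. The printed formula for it carries only one of the two missingness factors.

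*The corrected centring.* It costs Theorem 1 no extra assumption. Our (H7) follows from the printed one by the conditional Jensen inequality. From (H3), Theorem 1 needs only that $m$ and $m_X$ agree at points at distance zero, which follows from the printed (H3) and (H9).

*The exponent in (H1).* The value $1+a$ may be a misprint for $1+1/a$. For this reason we include results that do not use (H1) at all.

## 4. Theoretical results

The first result is the corrected theorem of [7]. Case (a) covers its printed hypotheses. Case (b) drops (H1) and covers every Hölder exponent $\kappa\le1$.

**Theorem 1.** *Assume (1), (3), (H2), (H3), (H6), (H7) and (H10). Assume also either*

*(a) (H1), or*

*(b) (H5) and $\kappa\le N$.*

*Then*
$$\sqrt{\hat{\mathbf n}}\,(\hat\beta_{\mathbf n}-\beta)=\big(\Sigma^{-1}+o_p(1)\big)\big(U_{\mathbf n}+o_p(1)\big). \tag{4}$$
*Consequently, for any covariance matrix $\mathbf B$,*
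$$\sqrt{\hat{\mathbf n}}\,(\hat\beta_{\mathbf n}-\beta)\xrightarrow{\mathcal D}\mathcal N(0,\Sigma^{-1}\mathbf B\Sigma^{-1}) \tag{5}$$
*if and only if $U_{\mathbf n}\xrightarrow{\mathcal D}\mathcal N(0,\mathbf B)$. In particular, (5) holds with $\mathbf B=\sum_{\mathbf i\in\mathbb Z^N}\mathbb E(R_{\mathbf 0}R_{\mathbf i}^T)$ whenever, for some $s>2$,*
$$\mathbb E|R_{\mathbf 0}|^s<\infty\qquad\text{and}\qquad\sum_{k\ge1}k^{N-1}\varphi(k)^{1-2/s}<\infty. \tag{6}$$

Condition (6) holds with $s=2/(1-\vartheta)$ if $\rho\ge4/(1-\vartheta)$ in (H7). It holds with $s=3$ if $\epsilon$ is independent of $(X,Z)$ and $\gamma>3N$.

The equivalence gives (5) in every instance of the hypotheses where (5) is true. Condition (6) is not assumed in [7], but it cannot simply be deleted.

**Proposition 1.** *There is a model with complete data, exponential mixing and $\rho=4$ that satisfies all the hypotheses of [7, Theorem 1], has $\mathbf B=1$, and has $\sqrt{\hat{\mathbf n}}(\hat\beta_{\mathbf n}-\beta)\to0$ in probability.*

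The last result does not rely on finiteness of the covariate.

**Theorem 2.** *Theorem 1 remains true when (a) or (b) is replaced by the following condition: $K(1)=0$, $\inf_z p_1(z)>0$, and for some $\lambda\in[0,1)$ and all large $\mathbf n$,*
$$\phi_z(th)\ge c\,t^\lambda\phi_{z'}(4h)\qquad(z,z'\in\mathcal E,\ 0<t\le1). \tag{7}$$

Condition (7) allows atomless laws with $\phi_z(r)\asymp r^\lambda$, such as Cantor measures. For laws of this type, (3) and (H10) already force $\lambda\le\kappa/(2N)$, by (8) below. The restriction $\lambda<1$ is thus automatic when $\kappa\le1$.

## 5. Proof

Theorem 1 rests on two lemmas. Write $n=\hat{\mathbf n}$. By (3) and (H10), for large $n$,
$$h^\kappa\phi_z(h)\le n^{-1}\log n\le n^{\vartheta-1}\le\phi_z(h)^{2N+1}.$$
Since also $\phi_z(h)\ge n^{-1/3}$, we obtain
$$\phi_z(h)\ge h^{\kappa/(2N)}\qquad\text{and}\qquad \sqrt n\,h^\kappa\to0. \tag{8}$$

**Lemma 1.** *Under the hypotheses of Theorem 1, there are only finitely many distinct classes $B(z,0)$, $z\in\mathcal E$.*

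**Proof.** Distinct classes are disjoint, so it suffices to bound their probabilities from below.

(a) Let $\|\mathbf i-\mathbf j\|\to\infty$ in (H1). Mixing gives $\phi_z(h)^2\le C\phi_z(h)^{1+a}$. As $\phi_z(h)>0$, this means $\phi_z(h)\ge C^{-1/(a-1)}$. Now let $h\to0$.

(b) First, $\iota_z(t)\ge\sqrt t$. Otherwise there is $b>1/2$ with $\phi_z(tr)\le t^b\phi_z(r)$ for all small $r$. Iteration then gives $\phi_z(r)=O(r^b)$, contrary to (8).

Since $\sqrt{0.3}>1/2$, (H5) provides $r_0>0$ such that $\phi_z(0.3r)>\phi_z(r)/2$ for all $z$ and $0<r\le r_0$. Suppose $d(x,y)=0.7r$ for such an $r$. The balls $B(x,0.3r)$ and $B(y,0.3r)$ are disjoint and lie in $B(x,r)\cap B(y,r)$. Therefore
$$\min\{\phi_x(r),\phi_y(r)\}\ge\phi_x(0.3r)+\phi_y(0.3r)>\tfrac12\big(\phi_x(r)+\phi_y(r)\big),$$
which is impossible. Hence $B(z,0)=B(z,h)$ once $h\le0.7r_0$. Applying (H10) for one such $h$ gives the lower bound. ∎

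For a real variable $u_{\mathbf i}=u(\Lambda_{\mathbf i})$ and a measurable set $A\subset\mathcal E$, define
$$S_A(u)=\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\big(u_{\mathbf i}1_A(Z_{\mathbf i})-\mathbb E[u_{\mathbf 0}1_A(Z_{\mathbf 0})]\big).$$

**Lemma 2.** *Assume (1) and $N/\gamma<\vartheta<1$. If $\mathbb E|u_{\mathbf 0}|<\infty$, then $n^{-1}\sum_{\mathcal I_{\mathbf n}} u_{\mathbf i}\to\mathbb Eu_{\mathbf 0}$ in probability. If $\mathbb E|u_{\mathbf 0}|^3<\infty$, then for every finite measurable partition $\mathcal P$ of $\mathcal E$,*
$$\mathbb E\Big(\sum_{A\in\mathcal P}S_A(u)^2\Big)^{1/2}\le C\,n^{1/2+\vartheta/4}, \tag{9}$$
*where $C$ does not depend on $\mathcal P$.*

**Proof.** Put $q=2/(1-\vartheta)$. Davydov's inequality [10] states that
$$|\operatorname{Cov}(V,V')|\le C\alpha(\sigma(V),\sigma(V'))^{\vartheta}\|V\|_q\|V'\|_q .$$
By (1), $\varphi(t)\le Ct^{-\gamma}$ for $t\ge1$. Since $\gamma\vartheta>N$, the series $\sum_{\mathbf i\ne\mathbf 0}\varphi(\|\mathbf i\|)^\vartheta$ converges. Thus, for $v_{\mathbf i}=v(\Lambda_{\mathbf i})$ with $|v|\le T$,
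$$\operatorname{Var}\sum_{\mathcal I_{\mathbf n}}v_{\mathbf i}\le Cn\|v_{\mathbf 0}\|_q^2\le Cn\,T^{2\vartheta}(\mathbb Ev_{\mathbf 0}^2)^{1-\vartheta}. \tag{10}$$
This proves the first claim for bounded $u$. Approximation in $L^1$ proves it in general.

For (9), take $T=n^{1/4}$, $u'=u1_{\{|u|\le T\}}$ and $u''=u-u'$. Then
$$\mathbb E\sum_A|S_A(u'')|\le2nT^{-2}\mathbb E|u_{\mathbf 0}|^3\le C\sqrt n .$$
Next, $\sum_AS_A(u')^2$ is the average of $(\sum_A\pm S_A(u'))^2$ over all choices of signs. Each signed sum is the centred sum of a variable $v$ with $|v|=|u'|$. So (10) gives $\mathbb E\sum_AS_A(u')^2\le Cn^{1+\vartheta/2}$. The triangle inequality yields (9). ∎

**Proof of Theorem 1.** By Lemma 1, $h$ is eventually smaller than every distance between distinct classes. Since $K(0)>0$, the matrix $W$ then replaces each coordinate of a vector by the mean over its class. It is an orthogonal projection, and by (H3) it fixes $m(Z)$ and $m_X(Z)$. Hence
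$$\tilde X^T\tilde X=\theta^T\theta-\theta^TW\theta,\qquad \tilde X^T(\tilde Y-\tilde X\beta)=\theta^T\epsilon-\theta^TW\epsilon .$$

Discard the classes $A$ with $\mathbb P(\delta=1,Z\in A)=0$, which almost surely contain no complete observation. For each remaining class, Lemma 2 shows that the number $n_A$ of complete observations in $A$ has $n_A/n$ converging in probability to a positive limit. If each of $u,v$ is either $\epsilon$ or a column of $\theta$, then (2) and (9) give
$$u^TWv=\sum_A\frac{S_A(\delta u)S_A(\delta v)}{n_A}=O_p(n^{\vartheta/2})=o_p(\sqrt n).$$
Also $\theta^T\theta/n\to\Sigma$ in probability by Lemma 2, and $\theta^T\epsilon=\sqrt n\,U_{\mathbf n}$. Therefore
$$n^{-1}\tilde X^T\tilde X=\Sigma+o_p(1),\qquad n^{-1/2}\tilde X^T(\tilde Y-\tilde X\beta)=U_{\mathbf n}+o_p(1). \tag{11}$$
This proves (4), and Slutsky's lemma gives the equivalence.

For the last assertion we use Bolthausen's theorem [9]. For a centred stationary real field $(V_{\mathbf i})$, let $\alpha_{k,l}(r)$ be the supremum of its mixing coefficients over sets of at most $k$ and $l$ sites at distance at least $r$. Suppose that

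- $\sum_r r^{N-1}\alpha_{k,l}(r)<\infty$ for $k+l\le4$, and $\alpha_{1,\infty}(r)=o(r^{-N})$;
- $\mathbb E|V_{\mathbf 0}|^s<\infty$ and $\sum_r r^{N-1}\alpha_{1,1}(r)^{1-2/s}<\infty$ for some $s>2$.

Then $\sigma^2=\sum_{\mathbf i}\mathbb E(V_{\mathbf 0}V_{\mathbf i})$ converges absolutely, and $n^{-1/2}\sum_{\mathcal I_{\mathbf n}}V_{\mathbf i}\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$. (When $\sigma^2=0$, this is Chebyshev's inequality.)

Take $V_{\mathbf i}=t^TR_{\mathbf i}$ with $t\in\mathbb R^p$. The first condition follows from (1) and $\gamma>N$, and the second from (6). The Cramér–Wold device completes the proof. ∎

**Proof of Proposition 1.** The construction is modelled on Herrndorf's counterexample to the central limit theorem [11]. Let $N=p=1$. Take independent variables $\eta_{k,i}$, $k\ge0$, $i\in\mathbb Z$, equal to $\pm2^k$ with probability $4^{-k}/2$ each and to 0 otherwise. Put
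$$G_i=\sum_{k\ge0}2^{-k-1}\sum_{l=0}^k\binom kl\eta_{k,i-l},\qquad \xi_i=G_i-G_{i-1}.$$
By the Borel–Cantelli lemma, the series almost surely has finitely many nonzero terms. The layers of $\xi$ indexed by $k$ are independent and symmetric, with spectral densities
$$(2\pi)^{-1}\sin^2(\omega/2)\cos^{2k}(\omega/2).$$
These add up to $(2\pi)^{-1}$ almost everywhere. So the $\xi_i$ are symmetric and uncorrelated, with variance 1.

With independent fair signs $\sigma_i$, independent of the $\eta_{k,i}$, set
$$X_i=\sigma_i|\xi_i|^{1/2},\qquad \epsilon_i=X_i\operatorname{sgn}\xi_i .$$
Let $\mathcal E$ be one point, and take $\delta=1$, $m=0$, $\kappa=1$ and $h=n^{-2}$. Then $\mathbb E(\epsilon\mid X)=0$, $\theta=X$, $\mathbb EX^4=\mathbb E\epsilon^4=1$ and $R_i=\xi_i$. In particular $\Sigma=\mathbb E|\xi_0|>0$ and $\mathbf B=1$. All small ball and continuity hypotheses hold trivially.

To check mixing, let $E,E'$ be at distance $r\ge1$, with $|E|\le|E'|$. Delete the layers $k\ge r-1$ from the variables on $E$. This makes them independent of those on $E'$, and changes them with probability at most $|E|\sum_{k\ge r-1}(k+2)4^{-k}$. The coefficient $\alpha(E,E')$ is at most twice this, so (1) holds for every $\gamma$.

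Finally, $U_n=(G_n-G_0)/\sqrt n\to0$ in probability, because $G$ is stationary. Now apply (4). ∎

**Proof of Theorem 2.** It suffices to prove (11). Put
$$\Gamma=I-(I-W)^T(I-W)=W+W^T-W^TW .$$
We claim that, whenever each of $u,v$ is $\epsilon$ or a column of $\theta$,
$$u^T\Gamma v=o_p(\sqrt n). \tag{12}$$
Granting this, $\|(I-W)u\|^2=u^Tu-u^T\Gamma u=O_p(n)$. By (H3) and (8), both $(I-W)m(Z)$ and $(I-W)m_X(Z)$ have Euclidean norm $O(\sqrt n\,h^\kappa)=o(1)$. They therefore contribute $o_p(\sqrt n)$ to $\tilde X^T\tilde X$ and to $\tilde X^T(\tilde Y-\tilde X\beta)$, and (11) follows. We prove (12) from (9) by chaining over nets, a classical device (see Dudley [12]).

*Nets.* Let $L=n\sup_z\phi_z(4h)$. By (H10), $L\ge n^{(2+\vartheta)/3}$. For $k\ge0$, let $\mathcal T_k\subset\mathcal E$ be a maximal set with mutual distances greater than $r_k=2^{-k}h/4$. The balls of radius $r_k/2$ around its points are disjoint, and by (7) each has probability at least $c2^{-k\lambda}L/n$. Hence $\mathcal T_k$ is finite, and any ball of radius $3h$ contains at most $C2^{k\lambda}$ of its points. Let $\nu_k(z)$ be the nearest point of $\mathcal T_k$, with ties broken in a fixed order. Then $d(z,\nu_kz)\le r_k$.

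*Counts.* Each fibre $A$ of $\nu_0$ contains a ball of radius $h/8$ and lies in one of radius $h/4$. Since $\inf p_1>0$, we have $cL\le n\mathbb P(\delta=1,Z\in A)\le L$. By (9) applied to $\delta$, all the counts $n_A$ are simultaneously within $O_p(n^{1/2+\vartheta/4})=o_p(L)$ of their means. So, with probability tending to one, every ball of radius $h/2$ contains at least $cL$ complete observations, and every ball of radius $h$ contains at most $CL$. We work on this event.

*The kernel of $\Gamma$.* As $K(1)=0$, the function $K$ is Lipschitz on $[0,\infty)$. Thus $f(x)=\sum_{\mathbf l\in J}K(d(x,Z_{\mathbf l})/h)$ is at least $cL$ and has Lipschitz constant at most $CL/h$. Put
$$w(x,y)=\frac{K(d(x,y)/h)}{f(x)},\qquad \Gamma(x,y)=w(x,y)+w(y,x)-\sum_{\mathbf l\in J}w(Z_{\mathbf l},x)w(Z_{\mathbf l},y),$$
so that $\Gamma_{\mathbf{ij}}=\Gamma(Z_{\mathbf i},Z_{\mathbf j})$. The function $w$ is bounded by $C/L$ and has Lipschitz constant at most $C/(Lh)$ in each variable. The same holds for the symmetric function $\Gamma(x,y)$, since for fixed $y$ at most $CL$ indices $\mathbf l$ contribute to the sum. Moreover, $\Gamma(x,y)=0$ when $d(x,y)>2h$.

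*Telescoping.* Put $\pi_n=\nu_n$ and $\pi_k=\nu_k\circ\pi_{k+1}$ for $k<n$. Define symmetric matrices $M_k$ indexed by $\mathcal T_k$ through
$$M_0(x,y)=\Gamma(x,y),\qquad M_k(x,y)=\Gamma(x,y)-\Gamma(\nu_{k-1}x,\nu_{k-1}y)\quad(k\ge1).$$
Then
$$\Gamma(x,y)=\sum_{k=0}^nM_k(\pi_kx,\pi_ky)+O(2^{-n}/L).$$
The entries of $M_k$ are $O(2^{-k}/L)$ and vanish when $d(x,y)>3h$. Bounding its absolute row sums gives $\|M_k\|\le C2^{-k(1-\lambda)}/L$.

Let $S_k(u)$ be the vector of the sums $S_A(\delta u)$ over the fibres $A$ of $\pi_k$. By (2), their centring terms vanish. Therefore
$$|u^T\Gamma v|\le\frac CL\,H(u)H(v)+O_p(n^22^{-n}),\qquad H(u)=\sum_{k=0}^n2^{-k(1-\lambda)/2}\|S_k(u)\| .$$
Since $\lambda<1$, (9) gives $\mathbb EH(u)\le Cn^{1/2+\vartheta/4}$, and likewise for $v$. Thus
$$u^T\Gamma v=O_p(n^{1+\vartheta/2}/L)=O_p(n^{1/3+\vartheta/6}),$$
which proves (12) because $\vartheta<1$. ∎

## 6. Conclusion

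Under the hypotheses of [7], read uniformly and with the corrected centring, the kernel estimator is eventually an analysis of covariance estimator. Its asymptotic normality is then equivalent to the central limit theorem for the score. The score satisfies that theorem under (6), but not under the printed hypotheses alone.

Theorem 2 extends the argument to continuous covariates satisfying (7), when $K(1)=0$ and the observation probability is bounded below. We make no claim for covariates of higher dimension, which for $\kappa\le1$ would require relaxing (3) or (H10).
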